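\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ch}[1]{\mathbf{1}_{#1}}
\newcommand{\NE}{\textsc{NE}}
\newcommand{\PNE}{\textsc{PNE}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\PLS}{\textsf{PLS}}
\newcommand{\CLS}{\textsf{CLS}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\title{Equilibrium Dichotomies for Nondegenerate Polymatrix Games on Weighted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Nash equilibria of games on weighted digraphs whose arcs carry payoff matrices from a fixed finite family $\F$ of $k\times k$ matrices. No other payoffs are available. For every $k$ and every nondegenerate $\F$ we prove a dichotomy with an explicit criterion. Either every instance has a pure equilibrium that can be found in polynomial time, or finding an equilibrium is \PPAD-complete and deciding whether a pure one exists is \NP-complete. Almost every family of two or more matrices is nondegenerate.

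We also treat families of bimatrix games, provided that the actions of some players may be fixed and that no action has payoffs equal to a mixture of those of two others. Here we obtain a dichotomy for the existence of pure equilibria. Finding a mixed equilibrium is shown to be polynomial, in \CLS, or \PPAD-complete, except in one explicitly described case that remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deligkas, Eiben, Gutin, Neary and Yeo \cite{DEGNY} give every arc of a digraph a weight and a $2\times2$ matrix from a fixed family $\F$. They determine for which $\F$ a vertex partition of maximum weight can be found efficiently. In the associated polymatrix game this partition maximizes welfare, and they ask what happens for $k\times k$ matrices. For welfare, a dichotomy for every $k$ follows from the work of Thapper and \v{Z}ivn\'y \cite{TZ}. This paper classifies the \emph{Nash equilibria} of the same instances, for every $k$ and under a nondegeneracy assumption. The results are stated in this section, illustrated in Section~\ref{sec:apps}, and proved in Sections~\ref{sec:easy} and~\ref{sec:hard}.

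\paragraph{The problems $\NE(\F)$ and $\PNE(\F)$.}
Fix $k\ge2$ and a finite family $\F$ of rational $k\times k$ matrices. An instance is a triple $(D,c,f)$, where:
\begin{itemize}
\item $D$ is a loopless digraph whose vertices are players with action set $[k]$;
\item $c$ gives each arc a nonnegative rational weight, written in binary;
\item $f$ gives each arc a matrix from $\F$.
\end{itemize}
Under a mixed profile $x$, the payoffs of the $k$ actions of player $u$ form the vector
\[
z_u(x)=\sum_{uv\in A(D)}c(uv)\,f(uv)\,x_v .
\]
The \emph{best responses} at a vector $z$ are its largest coordinates. The profile is an \emph{equilibrium} if each $u$ uses only best responses at $z_u(x)$. The problem $\NE(\F)$ asks for an exact equilibrium, and $\PNE(\F)$ asks whether a pure equilibrium exists.

\paragraph{Walls and classes.}
Let $\M$ be the set of payoff matrices; for now $\M=\F$. Write $\ch a$ for the $a$th unit vector. For nonempty $X\subseteq[k]$, let $C(X)$ be the convex cone generated by the columns $M\ch b$ with $M\in\M$ and $b\in X$. An action is \emph{active} if it is the unique best response at some point of $C(X)$. The set $X$ is \emph{closed} if it contains every active action. In particular, $[k]$ is closed.

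A \emph{wall} of a closed set $X$ is a pair $\{a,b\}$ that is the set of best responses at some point in the relative interior of $C(X)$. We give each wall an arbitrary orientation and identify it with the vector $e=\ch b-\ch a$. A wall $g$ \emph{influences} a wall $e$ if $e^TMg\ne0$ for some $M\in\M$. The strong components of this relation are the \emph{classes} of $X$. Our criterion is the following property of a class $K$.
\begin{itemize}
\item \textbf{Monotone:} the walls of $K$ can be oriented so that $e^TMg\ge0$ for all $e,g\in K$ and $M\in\M$.
\end{itemize}
Walls are found by linear programming, so the criterion is decidable.

The \emph{row} of an action $a$ is the vector $(M_{ab})_{M\in\M,\,b\in X}$. We call $\F$ \emph{reduced} on $X$ if the $k$ rows are distinct and none lies on the segment between two others. We call $\F$ \emph{nondegenerate} if both of the following hold.
\begin{itemize}
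\item[(N1)] $\F$ is reduced on every closed set.
\item[(N2)] For every mixed strategy $x$, with support of size $s$ say, there is $M\in\F$ with at most $\max\{1,s-1\}$ best responses at $Mx$.
\end{itemize}
If $|\F|\ge2$, these conditions fail only on a set of measure zero. Indeed, one column of each of two generic matrices gives $k$ points in general position in the plane. This yields (N1) and the case $s=1$ of (N2). For $s\ge2$, ties between $s$ actions in both matrices impose $2(s-1)\ge s$ generic homogeneous equations on $s$ unknowns.

\begin{theorem}\label{thm:main}
Let $\F$ be nondegenerate. If there is a closed set all of whose classes are monotone, then every instance has a pure equilibrium, and one can be found in polynomial time. Otherwise $\NE(\F)$ is \PPAD-complete and $\PNE(\F)$ is \NP-complete, both on oriented graphs and on symmetric digraphs.
\end{theorem}

\paragraph{Bimatrix games and fixed players.}
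We derive Theorem~\ref{thm:main} from a result on a more general model. Let $\F$ now be a finite family of rational $k\times k$ bimatrix games $(A,B)$. An arc $uv$ carrying $(A,B)$ adds $c(uv)Ax_v$ to $z_u(x)$ and $c(uv)B^Tx_u$ to $z_v(x)$. The set $\M$ contains the two formally distinct \emph{sides} $A$ and $B^T$ of every game, and $M^*$ denotes the side opposite to $M$. The first model is the \emph{one-sided} case $B=0$.

For a closed set $X$, the problems $\NE(\F,X)$ and $\PNE(\F,X)$ also allow \emph{fixed} players. Such a player plays a prescribed action from $X$ and need not best respond.

A \emph{link} of a class $K$ is a triple $(e,g,M)$, with $e,g\in K$ and $M\in\M$, for which
\[
\alpha=e^TMg\qquad\text{and}\qquad\beta=g^TM^*e
\]
are not both zero. We allow $e=g$. We need three further properties of $K$.
\begin{itemize}
\item \textbf{Cooperative:} there are numbers $d_e>0$ with $d_e\alpha=d_g\beta$ for every link.
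\item \textbf{Competitive:} there are numbers $d_e>0$ with $d_e\alpha=-d_g\beta$ for every link.
\item \textbf{Adversarial:} there are numbers $d_e\ne0$ with $d_e\alpha=d_g\beta$ for every link, and no link has both $d_e<0$ and $d_g<0$.
\end{itemize}

\begin{theorem}\label{thm:general}
Let $\F$ be a family of bimatrix games that is reduced on a closed set $X$.
\begin{enumerate}
\item If every class is monotone or cooperative, then every instance has a pure equilibrium. Otherwise $\PNE(\F,X)$ is \NP-complete.
\item If every class is monotone or competitive, then $\NE(\F,X)$ can be solved in polynomial time. If every class is monotone, the equilibrium found is pure.
\item If every class is monotone, competitive or cooperative, then $\NE(\F,X)$ is in \CLS.
\item If some class has none of the four properties, then $\NE(\F,X)$ is \PPAD-complete.
\end{enumerate}
The hardness results hold on oriented graphs and on symmetric digraphs.
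\end{theorem}

One case of $\NE(\F,X)$ is not settled: every class has one of the four properties, and some class is only adversarial. This cannot happen in a one-sided family, since there $\alpha\beta=0$ for every link and so any class with one of the last three properties has no links.

\begin{corollary}\label{cor:onesided}
Let a one-sided family $\F$ be reduced on a closed set $X$. If every class is monotone, then every instance with fixed players has a pure equilibrium, which can be found in polynomial time. Otherwise $\NE(\F,X)$ is \PPAD-complete and $\PNE(\F,X)$ is \NP-complete.
\end{corollary}

The main difficulty lies in the algorithms. The four properties concern only walls within one class. They do not supply a lattice order on the actions, a potential, or a zero-sum representation of the game. We solve the classes one at a time. For a monotone class we follow a homotopy by polynomially many iterations that go alternately up and down. For a cooperative or competitive class we integrate the local conditions to obtain an auxiliary potential or zero-sum game.

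\paragraph{Earlier work.}
Pure equilibria exist in supermodular games \cite{Topkis} and in potential games \cite{MS}, and zero-sum polymatrix games are solved by linear programming \cite{DP,CD}. Our first three properties are local versions of these conditions. Finding an equilibrium of a two-team zero-sum polymatrix game is \CLS-complete if one team has no internal edges \cite{HMN}, and \PPAD-hard in general \cite{BCCH,APSY}.

On digraphs, hardness is known for particular families, such as coordination games \cite{ASW} and public goods games \cite{PP}. There are dichotomies for pure equilibria of public goods games \cite{PP}, for fixed points of Boolean networks \cite{Kosub}, and for restrictions on the graph \cite{JS}. The idea of orienting pairs of labels is taken from the classifications of valued constraint satisfaction problems \cite{KZ,TZ}.

\section{Applications of the Dichotomies}\label{sec:apps}

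\subsection{Binary-action games}
Let $k=2$. There is at most one wall $e$, and $e^TMe=m_{11}+m_{22}-m_{12}-m_{21}$. So a nondegenerate family is on the polynomial side of Theorem~\ref{thm:main} exactly when one of the following inequalities holds for all of its matrices:
\[
m_{11}+m_{22}\ge m_{12}+m_{21},\qquad m_{11}\ge m_{21},\qquad m_{22}\ge m_{12}.
\]
The first is Property~(a) of \cite{DEGNY}. The other two say that $\{1\}$ or $\{2\}$ is closed.

\subsection{Coordination and distance games}
Let $X=[3]$ and let $\F$ consist of the identity matrix. The walls $\ch2-\ch1$, $\ch3-\ch2$ and $\ch1-\ch3$ have pairwise products $-1$, so their class is not monotone. By Corollary~\ref{cor:onesided}, both problems are hard when fixed players are allowed.

Now let the actions be the vertices of a star with centre $0$ and three leaves, and let $X$ contain all four. For each permutation $\pi$ of the leaves, with $\pi(0)=0$, put $(M_\pi)_{ab}=-\mathrm{dist}(a,\pi(b))$. Whenever two leaves are best responses, so is the centre. Hence the walls are $e_i=\ch i-\ch0$. The product $e_i^TM_\pi e_j$ is $2$ if $i=\pi(j)$ and $0$ otherwise, so this family is on the polynomial side. No linear order of the actions makes these matrices supermodular, because on the leaves they contain the previous example, up to scaling and an additive constant.

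\subsection{Games with individual payoffs}
Suppose that each player may also have an arbitrary payoff for each of its own actions. To model this, add the games $(\pm\ch a\mathbf 1^T,0)$ to $\F$ and take $X=[k]$. Then $\F$ is reduced and every pair of actions is a wall. This can change the answer: the star family above becomes hard. In this setting Theorem~\ref{thm:general} leaves no case open.

\begin{proposition}
If every pair of actions is a wall, then every adversarial class is cooperative.
\end{proposition}
\pf
We may assume that the class $K$ has a link. For an action $a$, put
\[
\phi_a=(\ch a^TMg)_{M\in\M,\,g\in K},\qquad \psi_a=(d_g\,g^TM^*\ch a)_{M\in\M,\,g\in K}.
\]
A wall $\{a,b\}$ lies in $K$ exactly when $\phi_a\ne\phi_b$ and $\psi_a\ne\psi_b$. So if $\phi_a\ne\phi_b$, then $\psi_b-\psi_a=\delta_{ab}(\phi_b-\phi_a)$, where $\delta_{ab}=d_{\{a,b\}}$ for walls of $K$ and $\delta_{ab}=0$ otherwise.

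Suppose that the points $\phi_a$ are not collinear. The three sides of a nondegenerate triangle have the same $\delta$, and such triangles connect all pairs with $\phi_a\neq\phi_b$. Hence $d$ is constant, and it is positive because $K$ has a link.

Suppose that they lie on a line with direction $u$, and let $g\in K$. Since $g$ influences a wall of $K$, we have $u_{M,g}\ne0$ for some $M$. The difference of $\phi$ across $g$ is a nonzero multiple of $u$, so $g^TMg\ne0$. Thus $(g,g,M)$ is a link, and $d_g>0$.\qed

\section{Proving the Algorithmic Part of the Dichotomies}\label{sec:easy}

In this section $\F$ is reduced on the closed set $X$. Let $C=C(X)$, let $L$ be its linear span, and let $C^\circ$ be its interior in $L$.

\subsection{Slices and paths}

By a \emph{hyperplane} we mean one of the sets $\{z\in L: z_a=z_b\}$ with $a\ne b$. A \emph{flat} is an intersection of hyperplanes. A point is \emph{regular} if it lies on no hyperplane; it then has a unique best response.

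Let $U$ be a subspace of $L$. A point $z\in C^\circ$ is \emph{$U$-generic} if $z\notin\Phi+U$ for every flat $\Phi$ with $\Phi+U\ne L$. This excludes only finitely many proper subspaces. For such $z$, we call the convex set $S=(z+U)\cap C^\circ$ a \emph{slice}. A polygonal path in $S$ is \emph{good} if its ends and corners are regular and none of its points lies on two hyperplanes.

\begin{lemma}\label{lem:path}
Let $S$ be a slice.
\begin{enumerate}
\item Almost every small translate in $S$ of a segment with regular ends is good. For each $z\in S$ and almost every $z'\in S$, no point of the segment $[z',z)$ lies on two hyperplanes.
\item If the best response changes from $a$ to $b$ along a good path, then $e=\ch b-\ch a$ is a wall, up to orientation, and $e$ is not orthogonal to $U$. We say that the path \emph{crosses} $e$.
\end{enumerate}
\end{lemma}
\pf
A flat $\Phi$ that meets $S$ satisfies $\Phi+U=L$. Its codimension in $S$ therefore equals its codimension in $L$, which gives the first part.

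The change in the second part happens at a point on exactly one hyperplane. If three actions were best there, the differences of their rows would be proportional. One row would then lie between the other two, which is excluded. So $\{a,b\}$ is a wall. Since $e\cdot z$ changes sign along the path, $e$ is not orthogonal to $U$.\qed

\subsection{Solving one class at a time}

Order the classes as $K_1,\dots,K_r$ so that no wall influences a wall of an earlier class. A \emph{$j$-block} is a connected component of the graph whose vertices are the active actions and whose edges are the walls in $K_{j+1},\dots,K_r$. By Lemma~\ref{lem:path} with $U=L$, there is a single $0$-block. The $r$-blocks are singletons.

We divide each non-fixed player into \emph{agents}. An agent $i$ has an owner $v(i)$, a mass $p_i>0$, an active action $a_i$, and an \emph{offset} $o_i\in C^\circ$. The masses of the agents of each player sum to one, and the player's strategy is $x_v=\sum_{v(i)=v}p_i\ch{a_i}$. Put
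\[
z_i=z_{v(i)}(x)+o_i .
\]
As $X$ is closed, $z_{v(i)}(x)\in C$, and so $z_i\in C^\circ$. The agents form a \emph{state of level $j$} if, for every $i$, the $j$-block of $a_i$ contains a best response at $z_i$.

One agent for each player, with any active action and any offset, gives a state of level $0$. We raise the level $r$ times, keeping all entries of all offsets below $\varepsilon$ in absolute value, where $\varepsilon$ is as follows.

\begin{lemma}\label{lem:round}
There is $\varepsilon=2^{-\mathrm{poly}}$ such that a state of level $r$ yields, in polynomial time, an equilibrium using only the actions used in that state.
\end{lemma}
\pf
Consider the following linear program. Minimize $\eta\ge0$ over profiles supported on the actions used, subject to each of these actions earning within $\eta$ of every other action of its player. The state shows that the optimum is at most $2\varepsilon$. The optimum is a rational number whose length is polynomial in the size of the instance, so it is zero for a suitable $\varepsilon$.\qed

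\medskip
Suppose that we have a state of level $j-1$. Let $K=K_j$, and call the walls of $K_{j+1},\dots,K_r$ \emph{later} walls. Let $B_i$ be the $(j-1)$-block of $a_i$, and put
\[
U=\mathrm{span}\{Mg: M\in\M,\ g\in K_j\cup\dots\cup K_r\}.
\]
The walls of earlier classes are orthogonal to $U$.

Some $a\in B_i$ is a best response at $z_i$. Move $o_i$ slightly so that $z_i$ moves towards a point where $a$ is the unique best response, and then perturb it. We may thus assume that $z_i$ is regular and $U$-generic, with its best response in $B_i$. Let $S_i$ be the slice through $z_i$. By Lemma~\ref{lem:path}, a good path in $S_i$ crosses only walls of $K$ and later walls. Hence the best response at every regular point of $S_i$ lies in $B_i$.

Now let each agent choose a mixed strategy $y_i$ on $B_i$, and let $z_i(y)$ be the resulting value of $z_i$. Two actions of $B_i$ differ by a signed sum of walls of $K$ and later walls. Therefore $z_i(y)\in S_i$. It suffices to find $y$ with the following property, possibly after a further small change of the offsets:
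\begin{equation}\label{eq:goal}
\text{the $j$-block of each action used by $y_i$ contains a best response at $z_i(y)$.}
\end{equation}
Splitting agent $i$ into agents of masses $p_iy_i(a)$ then gives a state of level $j$. If $y$ is pure, no agent is split. Since $k$ and $r$ are constants, the number of agents stays linear, and all perturbations can be chosen rational and of polynomial length.

\subsection{Monotone classes}

\begin{lemma}\label{lem:monotone}
If $K$ is monotone, then a pure $y$ satisfying \eqref{eq:goal}, after an arbitrarily small change of the offsets, can be found in time polynomial in the input and the number of bits of accuracy.
\end{lemma}
\pf
Orient $K$ as in the definition. For payoff vectors, write $z\le_Kz'$ if $e\cdot z\le e\cdot z'$ for all $e\in K$. For strategy vectors, write $y\preceq y'$ if $My\le_KMy'$ for all $M\in\M$. Every wall $g\in K$ satisfies $g\succeq0$. Every later wall satisfies both $g\succeq0$ and $g\preceq0$. In particular, actions in the same $j$-block are equivalent under $\preceq$.

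Fix $u_i\in U$ parallel to no hyperplane that meets $S_i$. For $z\in S_i$ and infinitesimal $\delta>0$, let $b_i(z)$ be the best response at the regular point $z+\delta u_i$. It is also a best response at $z$. The \emph{pattern} of $z$ is the list of the signs of $e\cdot(z+\delta u_i)$ for $e\in K$.

\medskip\noindent\textbf{Claim A:} If $z\le_Kz'$ in $S_i$, then $b_i(z)\preceq b_i(z')$. If the two patterns are also equal, then $b_i(z)$ and $b_i(z')$ lie in the same $j$-block.

\noindent\textbf{Proof of Claim A:} Take a good translate of the segment from $z+\delta u_i$ to $z'+\delta u_i$. It crosses walls of $K$ only in their positive direction, and it crosses none of them if the patterns are equal. All other walls that it crosses are later walls. The claim follows.

\medskip
Let $\zeta=(\zeta_i)$ map the pure profiles $a\in\prod_iB_i$ to $\prod_iS_i$. Call $\zeta$ \emph{isotone} if $a\preceq a'$ implies $\zeta(a)\le_K\zeta(a')$, componentwise. Call $a$ \emph{stable} for $\zeta$ if $b_i(\zeta_i(a))$ lies in the $j$-block of $a_i$ for every $i$.

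\medskip\noindent\textbf{Claim B:} Let $a$ be stable for $\zeta$, and let $\zeta'$ be isotone with $\zeta\le_K\zeta'$ everywhere or $\zeta'\le_K\zeta$ everywhere. Then a stable profile for $\zeta'$ can be found with linearly many evaluations of $\zeta'$.

\noindent\textbf{Proof of Claim B:} By symmetry, let $\zeta\le_K\zeta'$. Put $a^0=a$ and $a_i^{t+1}=b_i(\zeta'_i(a^t))$. Stability and Claim~A give $a^0\preceq a^1$. By induction, both $a^t$ and $\zeta'(a^t)$ are nondecreasing in $t$. So the pattern of each agent changes at most $|K|$ times. When no pattern changes between $\zeta'(a^t)$ and $\zeta'(a^{t+1})$, Claim~A shows that $a^{t+1}$ is stable.

\medskip
The blocks need not have least elements, so we obtain starting points from a homotopy. Let $\bar y_i$ be the uniform distribution on $B_i$. Let $\rho_i$ be the sum of the oriented walls of $K$ with both ends in $B_i$. For $0\le s<1$ and $0\le\tau\le(1-s)/k^2$, define
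\[
\zeta^{s,\tau}_i(a)=z_i(y),\qquad\text{where } y_h=(1-s)\bar y_h+s\ch{a_h}+\tau\rho_h\text{ for every agent }h .
\]
The entries of $\rho_h$ sum to zero and have absolute value less than $k$. So $y_h$ is a distribution on $B_h$, and $\zeta^{s,\tau}$ maps into $\prod_iS_i$. It is isotone because weights and masses are nonnegative.

We have $\rho_h\succeq0$. The vector $\ch{a_h}-\bar y_h$ is an average of signed sums of walls along paths in $B_h$, so each wall of $K$ has a coefficient in $[-1,1]$. Hence $\rho_h\succeq\ch{a_h}-\bar y_h$. With $\tau=(1-s)/k^2$, these two facts give
\[
\zeta^{s,0}\le_K\zeta^{s,\tau}\qquad\text{and}\qquad \zeta^{s+\tau,0}\le_K\zeta^{s,\tau}.
\]
Two applications of Claim~B therefore turn a stable profile for $\zeta^{s,0}$ into one for $\zeta^{s+\tau,0}$.

The map $\zeta^{0,0}$ is constant, so it has an obvious stable profile. Each step multiplies $1-s$ by $1-1/k^2$. After $O(k^2\log(1/\eta))$ steps we have a stable profile $a$ for $\zeta^{s,0}$ with $1-s\le\eta$. Add $\zeta_i^{s,0}(a)-z_i(a)$ to $o_i$. For a suitable $\eta$ of polynomial length, the offsets remain small and in $C^\circ$, and $a$ satisfies \eqref{eq:goal}.\qed

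\subsection{Cooperative and competitive classes}

\begin{lemma}\label{lem:aux}
If $K$ is cooperative (competitive, respectively), we can construct in polynomial time a polymatrix potential game (a pairwise zero-sum polymatrix game, respectively) in which every equilibrium gives a $y$ satisfying \eqref{eq:goal}.
\end{lemma}
\pf
Let $\kappa=1$ in the cooperative case and $\kappa=-1$ in the competitive case. Take the numbers $d_e$ to be rational, and set $d_e=0$ for later walls. Later walls do not influence $K$, so
\begin{equation}\label{eq:recip}
d_e\,e^TMg=\kappa\,d_g\,g^TM^*e\qquad\text{for all }e,g\in K_j\cup\dots\cup K_r\text{ and }M\in\M .
\end{equation}
For a good path $P$ in $S_i$, let $q(P)=\sum_{e\in P}d_ee$. The sum is over the walls crossed by $P$, with multiplicity, each oriented as it is crossed. The next claim is an instance of the classical lifting of a reciprocal figure to a convex polyhedron \cite{Aur}.

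\medskip\noindent\textbf{Claim A:} If $P$ is a closed good path, then $q(P)\cdot z=0$ for all $z\in S_i$.

\noindent\textbf{Proof of Claim A:} We have $\sum_{e\in P}e=0$. So \eqref{eq:recip} gives
\[
q(P)^TMg=\kappa\,d_g\,g^TM^*\sum_{e\in P}e=0
\]
for every generator $Mg$ of $U$. Thus $q(P)\cdot z$ is constant on $S_i$.

Since $S_i$ is convex, we can fill $P$ with a finely triangulated disc whose edges are good paths. Then $q(P)$ is the sum of $q$ over the boundaries of the triangles. By compactness, if the triangles are small enough, then all hyperplanes that meet a given triangle have a common point in $S_i$. At that point $e\cdot z=0$ for every wall crossed by the boundary of the triangle. So the constant is zero for each triangle, and hence for $P$.

\medskip
Let $A_i\subseteq B_i$ be the set of best responses at regular points of $S_i$, and fix $a_i^0\in A_i$. For $a\in A_i$, choose a good path $P_{i,a}$ from a point with best response $a_i^0$ to a point with best response $a$. Put $q_{i,a}=q(P_{i,a})$. Only the list of crossed walls matters, and such lists are found by linear programming. The region in which a given action is the unique best response is convex. So Claim~A shows that every good path $P$ from best response $a$ to best response $b$ satisfies
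\begin{equation}\label{eq:diff}
(q_{i,b}-q_{i,a})\cdot z=q(P)\cdot z\qquad(z\in S_i).
\end{equation}

\noindent\textbf{Claim B:} If $z\in S_i$ and $a$ maximizes $q_{i,a}\cdot z$ over $A_i$, then the $j$-block of $a$ contains a best response at $z$.

\noindent\textbf{Proof of Claim B:} Take a generic point $z'\in S_i$ with best response $a$, and follow the segment $[z',z)$. The best response $b$ on its last piece is a best response at $z$. Every wall $e$ crossed on the way has $e\cdot z>0$. If one of these walls were in $K$, then \eqref{eq:diff} would give $q_{i,b}\cdot z>q_{i,a}\cdot z$. So only later walls are crossed, and $b$ lies in the $j$-block of $a$.

\medskip
In the auxiliary game, agent $i$ has action set $A_i$, and action $a$ earns $p_i\,q_{i,a}\cdot z_i(y)$. By Claim~B, its equilibria satisfy \eqref{eq:goal}.

Consider agents $i$ and $h$ whose owners are joined by an arc of weight $w$, where the owner of $i$ has side $M$. If they play $a$ and $b$, then this arc pays $i$ the amount
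\[
w\,p_ip_h\,q_{i,a}^TM\ch b=w\,p_ip_h\Bigl(q_{i,a}^TM\ch{a_h^0}+\sum_{e\in P_{i,a}}\sum_{g\in P_{h,b}}d_e\,e^TMg\Bigr).
\]
The first term depends only on $a$. By \eqref{eq:recip}, the second is $\kappa$ times the corresponding term for $h$. Offsets and fixed players also contribute terms that depend only on $a$.

If $\kappa=1$, this is a potential game. If $\kappa=-1$, we represent the terms that depend only on $a$ by a zero-sum game against a new player with one action. Then every edge is zero-sum.\qed

\medskip
We can now prove the positive statements of Theorem~\ref{thm:general}. An equilibrium of a pairwise zero-sum polymatrix game can be computed in polynomial time \cite{DP,CD}. With Lemmas~\ref{lem:round}--\ref{lem:aux}, this gives Part~2.

A potential game has a pure equilibrium \cite{MS}. So if every class is monotone or cooperative, no agent need ever be split, and Lemma~\ref{lem:round} returns a pure equilibrium. This gives the first half of Part~1.

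Finding a pure equilibrium of the auxiliary potential game is in \PLS, and \PLS\ is closed under polynomial-time Turing reductions \cite{BJ}. Finding an exact equilibrium of a polymatrix game is in \PPAD\ \cite{EY}, and $\CLS=\PPAD\cap\PLS$ \cite{FGHS}. This gives Part~3.

\section{Proving the Hardness Part of the Dichotomies}\label{sec:hard}

Membership in \NP\ is clear, and membership in \PPAD\ was just noted. All instances that we construct are oriented graphs. As in \cite{DEGNY}, adding opposite arcs of weight zero makes them symmetric digraphs.

\subsection{Confining players to walls}

A \emph{wall game} is a simple graph in which each vertex $v$ has a wall as its \emph{type}, a rational \emph{bias}, and a value $t_v\in[-1,1]$. An edge between $v$ of type $e$ and $u$ of type $g$ carries a link $(e,g,M)$ and a weight $w\ge0$. It adds $w\alpha t_u$ to the \emph{gain} of $v$ and $w\beta t_v$ to the gain of $u$. The gain of a vertex also includes its bias.

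In an \emph{equilibrium}, a positive gain implies $t_v=1$ and a negative gain implies $t_v=-1$. The equilibrium is \emph{pure} if all values are $\pm1$.

\begin{lemma}\label{lem:local}
Every wall game can be turned in polynomial time into an instance with fixed players that has the same equilibria and the same pure equilibria.
\end{lemma}
\pf
Replace an edge of weight $w$ by an arc of weight $2w$ that carries the game of the link, directed so that $v$ has side $M$. For each wall $e$, fix a rational $z_e\in C^\circ$ whose best responses are the two ends of $e$. Also fix a rational $n_e\in L$ with $e\cdot n_e=1$.

Let $v$ have type $e$, and let $\theta$ be rational. For large $R$, the vector $Rz_e+\theta n_e$ lies in $C$. We can therefore add it to $z_v$ using one private fixed neighbour for each nonzero column. If $R$ is a large enough constant times $1+|\theta|$ plus the total edge weight, then only the ends of $e$ are ever best responses for $v$.

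Write the strategy of $v$ as the midpoint of these two actions plus $t_ve/2$. Then $e\cdot z_v$ is the sum of the edge terms of the gain, of $\theta$, and of a known constant. Choose $\theta$ to give the required bias.\qed

\medskip
Call a class \emph{reciprocal} if there are numbers $d_e>0$ with $d_e|\alpha|=d_g|\beta|$ for every link. We treat non-reciprocal and reciprocal classes separately.

\subsection{Classes that are not reciprocal}

A \textsc{Pure-Circuit} instance is a set of nodes, each of which is the output of exactly one gate. A solution gives the nodes values in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $0$ if some input is $1$, and it is $1$ if both inputs are $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
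\end{itemize}

\begin{theorem}[\cite{DFHM}]\label{thm:pc}
\textsc{Pure-Circuit} is \PPAD-complete.
\end{theorem}

\begin{lemma}\label{lem:amp}
If some class $K$ is neither monotone nor reciprocal, then $\NE(\F,X)$ is \PPAD-hard and $\PNE(\F,X)$ is \NP-hard.
\end{lemma}
\pf
Regard a link $(e,g,M)$ with $\alpha\ne0$ as a step from $g$ to $e$. Put $\bar\beta=|\beta|$ if $\beta\ne0$, and let $\bar\beta$ be a small positive constant otherwise. The \emph{sign} of a walk is the sign of the product of its values $\alpha$. Its \emph{ratio} is the product of its values $|\alpha|/\bar\beta$.

Some closed walk has ratio greater than one. If a step has $\beta=0$, take a closed walk through it and make the constant small enough. Otherwise every step can be reversed. As $K$ is not reciprocal, some closed walk has ratio different from one, and we take it or its reverse.

Let $e_0$ lie on this walk. Some closed walk at $e_0$ has negative sign, since otherwise the signs of the walks from $e_0$ would define a monotone orientation. By combining the two walks, we obtain for every large $\Gamma$ closed walks at $e_0$ of both signs, with ratio at least $\Gamma$ and length $m$, where $3\le m=O(\log\Gamma)$.

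A \emph{wire} is a path $v_0v_1\dots v_m$ of a wall game that follows such a walk and whose inner vertices have bias zero. Its weights are given by
\[
w_m|\alpha_m|=1,\qquad w_i|\alpha_i|=(1+1/m)\,w_{i+1}\bar\beta_{i+1}\quad(1\le i<m).
\]
If $t_{v_{i-1}}=\pm1$, then the edge from $v_{i-1}$ determines the sign of the gain of the inner vertex $v_i$. The wire adds a number in $[-1,1]$ to the gain of $v_m$. When $t_{v_0}=\pm1$, this number is $t_{v_0}$ times the sign of the walk.

In the other direction, the wire changes the gain of $v_0$ by at most $w_1\bar\beta_1\le3/\Gamma$. We take $\Gamma$ to be at least $30$ times the number of wires, so these changes total at most $1/10$.

Represent each node of the circuit by a vertex of type $e_0$. Read the values $1$ and $-1$ as $1$ and $0$, and any other value as $\bot$.

\medskip\noindent\textbf{NOR gates.} Run a negative wire from each input to the output, and give the output bias $-1$. If some input is $1$, the gain of the output is at most $-9/10$. If both inputs are $0$, it is at least $9/10$.

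\medskip\noindent\textbf{PURIFY gates.} Run a positive wire from the input, and replace its last edge by two edges of half the weight, one to each output. Give the outputs biases $1/4$ and $-1/4$. The wire adds the same number $h\in[-1/2,1/2]$ to both gains. If $h\ge0$, the first output is $1$. If $h\le0$, the second output is $0$. If the input is in $\{0,1\}$, then $h=\pm1/2$ and both outputs equal the input.

\medskip
Every equilibrium thus solves the circuit. Theorem~\ref{thm:pc} and Lemma~\ref{lem:local} give \PPAD-hardness.

For \NP-hardness, take an acyclic Boolean circuit of NOR gates with output $u$. Give each input vertex bias zero and a positive wire to itself, so that it can hold either pure value. Add a vertex $v$ with the gate $v=\mathrm{NOR}(v,u)$. This gate can be satisfied with pure values exactly when $u$ is $1$. So a pure equilibrium gives a satisfying assignment. Conversely, a satisfying assignment extends along the wires to a pure equilibrium.\qed

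\subsection{Reciprocal classes}

Let $K$ be reciprocal. Call a link \emph{symmetric} if $d_e\alpha=d_g\beta$, and \emph{skew} if $d_e\alpha=-d_g\beta$. Every link is of exactly one kind.

\begin{lemma}\label{lem:skew}
If a reciprocal class is not cooperative, then $\PNE(\F,X)$ is \NP-hard.
\end{lemma}
\pf
There is a skew link $(e,g,M)$. We reduce from \textsc{Subset Sum}, with positive integers $w_1,\dots,w_n$ and an integer target $0<T\le\sum_iw_i$. Rescale all values to $[0,1]$. By exchanging the two values at one end of the link, we may assume that $\alpha>0>\beta$.

Take vertices $x_1,\dots,x_n$ of type $g$ and vertices $y,y'$ of type $e$. Choose weights and biases so that $y$ and $y'$ have gains $\alpha(\sum_iw_ix_i-T\mp1/2)$, and $x_i$ has gain $\beta w_i(y+y'-1)$.

Consider a pure equilibrium. If $\sum_iw_ix_i>T$, then $y=y'=1$ and every $x_i$ is $0$, a contradiction. If $\sum_iw_ix_i<T$, then $y=y'=0$ and every $x_i$ is $1$, again a contradiction. Conversely, a subset with sum $T$, together with $y=0$ and $y'=1$, is an equilibrium.\qed

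\medskip
For mixed equilibria we use the following result. A point $(x,y)$ of a box is \emph{$\varepsilon$-stationary} for $P$ if changing a single $x_i$ within the box increases the linearization of $P$ by at most $\varepsilon$, and changing a single $y_i$ decreases it by at most $\varepsilon$.

\begin{theorem}[\cite{BCCH}]\label{thm:minmax}
Given a multilinear polynomial $P(x,y)$ of degree two with coefficients in $[-1,1]$, and an inverse-polynomial $\varepsilon$, it is \PPAD-hard to find an $\varepsilon$-stationary point in the unit cube.
\end{theorem}

\begin{lemma}\label{lem:teams}
If a reciprocal class is neither competitive nor adversarial, then $\NE(\F,X)$ is \PPAD-hard.
\end{lemma}
\pf
We first find a walk that consists of a symmetric link, an odd number of skew links, and another symmetric link. Suppose that there is none. The class is not competitive, so some wall $e^*$ is an end of a symmetric link. Every walk from $e^*$ to an end of a symmetric link has an even number of skew links, since otherwise one of its maximal runs of skew links would give the required walk.

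So the parity of the number of skew links on a walk from $e^*$ depends only on its last wall. Symmetric links join even walls, and skew links join an even wall to an odd one. Negating $d_e$ on the odd walls shows that the class is adversarial, a contradiction.

Let the walk be $e_0,e_1,\dots,e_{2\ell+1}$, where $\ell\ge1$. We build a wall game with layers $0,\dots,2\ell+1$. Layer $i$ has type $e_i$, and edges join consecutive layers. Call the vertices in layers $0,1,3,\dots,2\ell-1$ \emph{maximizers}, and the others \emph{minimizers}.

Multiply the gains in layer $i$ by $d_{e_i}$, and reverse the signs of the values layer by layer where necessary. In this way we can realize any function
\[
\Lambda(t)=\sum_{uv}w_{uv}t_ut_v+\sum_v\theta_vt_v,\qquad w_{uv}\ge0,
\]
whose products join consecutive layers. Here a maximizer $v$ has gain $\partial\Lambda/\partial t_v$, and a minimizer has gain $-\partial\Lambda/\partial t_v$. By rescaling, a variable may also be given the range $[-2,2]$.

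Take $P$ from Theorem~\ref{thm:minmax} and change its domain to $[-1,1]$ in each coordinate. Put the $x_i$ in layer $1$ and the $y_i$ in layer $2\ell$. Linear terms are biases. For the other terms we adapt the staircase construction of \cite{BCCH} and the copy gadget of \cite{HMN}.

\medskip\noindent\textbf{Terms $x_ix_h$ and $y_iy_h$.} Since $2x_ix_h=(x_i+x_h)^2-x_i^2-x_h^2$, it suffices to simulate $\pm\gamma\xi^2/2$, where $\gamma>0$ and $\xi$ is $x_i$ or $x_i+x_h$. Add variables $\tau_1,\dots,\tau_N$, in layer $0$ for the sign $+$ and in layer $2$ for the sign $-$. Add to $\Lambda$ the term
\[
\frac{2\gamma}{N}\sum_{p=1}^N\tau_p(\xi-\vartheta_p),\qquad\vartheta_p=-2+\frac{4p-2}{N}.
\]
In an equilibrium, $\tau_p=\pm\mathrm{sign}(\xi-\vartheta_p)$ whenever $\xi\ne\vartheta_p$. So the derivative of this term in $\xi$ is within $2\gamma/N$ of $\pm\gamma\xi$. For $y$ we use layer $2\ell-1$ for the sign $+$ and layer $2\ell+1$ for the sign $-$.

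\medskip\noindent\textbf{Terms $x_iy_h$.} Let $u$ be a maximizer in an odd layer $p$, with $|u|\le1$ in every equilibrium. Add a minimizer $\lambda\in[-1,1]$ in layer $p+1$ and a maximizer $v\in[-2,2]$ in layer $p$ or $p+2$. Add the term $R\lambda(u+v)$. Here $R$ exceeds every possible value of $|G|$, where $G$ is the derivative in $v$ of all other terms.

If $u+v>0$, then $\lambda=-1$, so $v=-2$ and $u+v<0$. The opposite inequality is excluded in the same way. Thus $v=-u$ is interior, and so $R\lambda=-G$. The gain of $u$ therefore receives $-G$, exactly as if $-u$ had been substituted for $v$.

A chain of $\ell$ such copies gives variables equal to $x_i$ and to $-x_i$ in layer $2\ell-1$. The constants $R$ are chosen from the end of the chain backwards. Joining the appropriate variable to $y_h$ realizes $x_iy_h$ with a coefficient of either sign.

\medskip
In every equilibrium, the derivatives of $\Lambda$ in $x$ and $y$ differ from those of $P$ by at most a polynomial divided by $N$. For polynomially large $N$, the point $(x,y)$ is $\varepsilon$-stationary.\qed

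\medskip
A class that is neither monotone nor cooperative satisfies the hypothesis of Lemma~\ref{lem:amp} or Lemma~\ref{lem:skew}. A class with none of the four properties satisfies the hypothesis of Lemma~\ref{lem:amp} or Lemma~\ref{lem:teams}. This completes the proof of Theorem~\ref{thm:general}.

\subsection{Removing the fixed players}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
The polynomial case follows from (N1) and Theorem~\ref{thm:general}, applied to instances without fixed players.

Suppose now that every closed set has a class that is not monotone. Since $\F$ is one-sided, such a class is not reciprocal, so Lemma~\ref{lem:amp} applies to every closed set. In the instances that it produces, fixed players have only incoming arcs. Incoming arcs do not affect a player's payoffs.

For an action $b$, we define a set $X_b$. Start with the actions that are the unique best response at $M\ch b$ for some $M\in\F$. By (N2) there is at least one. Then add active actions until the set is closed.

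For each $a\in X_b$ there is an acyclic gadget of constant size, with a \emph{base} vertex and a \emph{top} vertex, with the following property. The base has no outgoing arcs, and if it plays $b$, then all other vertices have unique best responses and the top plays $a$. For the starting actions, one arc suffices. An action added later is the unique best response at a nonnegative rational combination of columns of earlier actions. Its top has arcs to the tops of fresh gadgets for those actions, all sharing one base.

Let $I_b$ be the instance given by Lemma~\ref{lem:amp} for $X_b$, with each fixed player replaced by the top of a fresh gadget, and with all bases identified. If the base plays $b$, then $I_b$ behaves exactly as the instance with fixed players.

\medskip\noindent\textbf{Mixed equilibria.} Take a rooted tree of depth $k-1$ in which each inner vertex has one child for each $M\in\F$. The child has one arc, to its parent, with weight one and matrix $M$. By (N2), in any equilibrium an inner vertex that uses $s\ge2$ actions has a child that uses fewer. So some vertex of the tree plays a pure action.

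Given a \textsc{Pure-Circuit} instance, attach a copy of $I_b$ with base $u$, for every vertex $u$ of the tree and every $b\in[k]$. In any equilibrium some $u$ plays some $b$, and the corresponding copy solves the circuit.

\medskip\noindent\textbf{Pure equilibria.} Consider oriented instances with a distinguished base that has no outgoing arcs. The \emph{range} of such an instance is the set of actions played by the base in its pure equilibria. Identifying the bases of two instances intersects their ranges, and a single vertex has range $[k]$.

Fix an instance $H$ whose range is minimal among the nonempty ranges, and fix $b$ in this range. Identify the bases of $H$ and $I_b$. By minimality, the resulting range is either empty or equal to the range of $H$. So the combined instance has a pure equilibrium if and only if $b$ lies in the range of $I_b$. This holds if and only if the Boolean circuit is satisfiable.\qed

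\section{Discussion}\label{sec:disc}

For nondegenerate families of $k\times k$ matrices, one sign condition on walls determines the complexity of both pure and mixed equilibria. As with the welfare dichotomy of \cite{DEGNY}, the answer is the same on arbitrary digraphs, oriented graphs and symmetric digraphs.

Several questions remain open. We have not classified degenerate families, where a player can be indifferent between actions that affect others differently. For bimatrix games, our hardness results use fixed players. We also do not know the complexity of $\NE(\F,X)$ in the adversarial case left by Theorem~\ref{thm:general}; the result of \cite{HMN} suggests membership in \CLS. Finally, it would be interesting to determine which cooperative families can be solved in polynomial time. See \cite{APY} for recent work on network coordination games.

\end{document}
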